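\documentclass[pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ns}{{\bar N}_{\rm S}}
\newcommand{\nb}{{\bar N}_{\rm B}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A nonlinear Green Machine realizes the square-root measurement\\
for noisy and entanglement-assisted optical codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The square-root measurement (SRM) errs at most twice as often as the best receiver that quantum mechanics allows, but no structured optical form of it has been known for code words received in thermal noise. We give one. A single probe photon is released adiabatically into ladders of sum-frequency generation, whose couplings are the entries of the code book, and is then detected. With lossless components, this receiver approaches the SRM to any accuracy for every finite coherent-state code on the lossy thermal-noise bosonic channel, and for every finite code that applies interferometers to pre-shared two-mode squeezed vacuum. Without thermal noise it approaches the exact minimum error probability of any finite set of coherent states. It uses no feedforward and no non-destructive measurement. We then consider entanglement-assisted links with thermal noise, an unknown carrier phase and a cap on the photon number. At every block length, a transceiver built on this receiver matches any other code, up to one extra mode, $b$ fewer bits and an added error probability of $2^{-b}$. We also determine the reliability function of these links on an interval of rates just below capacity, and show that the transceiver attains it. The receiver has one arm per code word, and our bound on its operating time is exponential in the photon number.
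\end{abstract}
\maketitle

\section{Introduction}

Networks that distribute entanglement would let a sender and a receiver communicate faster than any unassisted link permits. Collecting this gain requires a joint detection receiver (JDR), which measures a whole code word at once. Information theory specifies good JDRs as operators on Hilbert space. In this paper we turn the standard such specification into an optical circuit.

We consider the lossy bosonic channel with thermal noise, $a_{\rm R}=\sqrt\eta\,a_{\rm S}+\sqrt{1-\eta}\,a_{\rm E}$, where $0<\eta<1$ and the environment is thermal with $\nb$ photons per mode. If Alice transmits $\ns$ photons per mode, Bob receives $\ns'=\eta\ns+N$, where $N=(1-\eta)\nb$. In nats per mode, the Holevo capacity~\cite{Gio14} and the entanglement-assisted capacity~\cite{BSST,HW} are
\begin{equation}
C=g(\ns')-g(N),\qquad C_{\rm E}=g(\ns)+g(\ns')-g(A_+)-g(A_-).
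\label{eq:cap}
\end{equation}
Here $g(u)=(1+u)\ln(1+u)-u\ln u$, $A_\pm=\frac12[D-1\pm(\ns'-\ns)]$, and $D=[(\ns+\ns'+1)^2-4\eta\ns(\ns+1)]^{1/2}$. For $\nb>0$ the ratio $C_{\rm E}/C$ grows like $\ln(1/\ns)$ as $\ns\to0$.

Cox, Zhuang, Gagatsos, Bash and Guha~\cite{Cox} attained this scaling, with half the optimal coefficient. Their receiver is a sum-frequency generation (SFG) front end~\cite{Zhu17} followed by the Green Machine, a beamsplitter network that performs a Hadamard transform~\cite{Guha}. Correlation-to-displacement conversion gives a front end that preserves the full coefficient at low brightness~\cite{Shi}. Cox \emph{et al.} pointed to two measurements that lack a structured optical realization. One is the square-root measurement (SRM) used in the coding theorems~\cite{Haus}. The other is the decoder for position-based encoding~\cite{AJW,Qi}.

Earlier JDR designs fall into three groups. Feedback receivers attain the minimum error for two coherent states~\cite{Dolinar}, and the optimal high-energy exponent for more~\cite{Nair}. Sequential decoders attain capacities through long series of non-destructive tests~\cite{WGTL,Xu}. Quantum computers can perform the optimal measurement on coherent states~\cite{daSilva}, or the SRM on general states~\cite{Gilyen}, once the light has been transferred to qubits.

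In this paper we show that the SRM itself is the outcome of one adiabatic process in a second-order nonlinear medium. The reason is that the state of a noisy code word is proportional to a sum of multiphoton absorption rates (Section~\ref{sec:principle}). In Section~\ref{sec:design} we use this to build a receiver, the \emph{nonlinear Green Machine} (NGM), and prove that it approaches the SRM for the three code families of Section~\ref{sec:review}. Its couplings are read directly from the code book, and the inverse square root in the SRM is produced by the dynamics. In Section~\ref{sec:limits} we compare the resulting transceiver with arbitrary entanglement-assisted codes, assuming thermal noise, an unknown carrier phase and a photon cap. We show that it is nearly optimal at every block length, and that it has the optimal error exponent near $C_{\rm E}$. All components are ideal, and we do not claim that the receiver is efficient.

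\section{Quantum limits of joint detection}\label{sec:review}

\subsection{Codes and carrier phase}

A code has $K$ code words, labeled $w$, on $n$ modes. We write $a_i$ for the received modes and $b_i$ for Bob's idler modes, and $Q$ and $Q'$ for their total photon numbers. The two-mode squeezed vacuum (TMSV) is $\sqrt{1-\zeta}\sum_m\zeta^{m/2}|m,m\rangle$, with $\zeta=\ns/(1+\ns)$. Let $\mathcal H_k$ be the $k$-photon subspace of $n$ modes, of dimension $d_k=\binom{k+n-1}{k}$. Projecting $n$ TMSV pairs onto $k$ idler photons leaves a maximally entangled state $\Phi_k$ on $\mathcal H_k\otimes\mathcal H_k$. We treat three families of codes.
\begin{enumerate}
\item \textbf{Coherent-state codes.} Alice sends $|\alpha_w\rangle$, for arbitrary $\alpha_w\in\mathbb C^n$. There are no idlers.
\item \textbf{Interferometer codes.} Alice and Bob share $n$ TMSV pairs, or $\Phi_k$. Alice passes her modes through an arbitrary interferometer $U_w\in{\rm U}(n)$ and sends them. This includes all phase codes, such as the Hadamard and Reed--Muller codes of Ref.~\cite{Cox}.
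\item \textbf{Position-based codes.} They share $K$ copies of $\Phi_k$, and Alice sends her half of copy $w$.
\end{enumerate}
Let $\rho_w$ be Bob's state, including the idlers. We say that the carrier phase is \emph{unknown} if the channel also applies $e^{i\phi Q}$, with $\phi$ uniformly random and constant over the code word~\cite{Fanizza,Zhu21}. Bob's state is then the phase average $\bar\rho_w$.

\subsection{The square-root measurement}

Given positive weights $p_w$ that sum to one, let $R$ be the map $\psi\mapsto\bigoplus_w\sqrt{p_w\rho_w}\,\psi$. The SRM applies the isometric factor in the polar decomposition of $R$, and reads $w$. Its operators are
\begin{equation}
\Lambda_w=\Sigma^{-1/2}p_w\rho_w\Sigma^{-1/2},\qquad \Sigma=\sum_wp_w\rho_w .
\end{equation}
Let $P_{\min}$ be the least error probability over all measurements. We use two known facts. First, if the weights are the prior probabilities, the SRM succeeds with probability at least $(1-P_{\min})^2$, so it errs with probability at most $2P_{\min}$~\cite{BK}. Second, for linearly independent pure states with positive priors, some choice of positive weights makes the SRM attain $P_{\min}$~\cite{Belavkin,Mochon}.

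\section{Receiver design principle}\label{sec:principle}

In this section $\nb>0$. Put
\begin{equation}
G=N+1,\qquad x=\frac NG,\qquad y=1-\frac\eta G,\qquad \lambda=\frac{\sqrt\eta}{G\sqrt{xy}} .
\end{equation}
To each code word we attach a lowering operator. For the three families it is, respectively,
\begin{equation}
L_w=\sqrt{\frac{\eta}{NG}}\sum_i\alpha_{wi}^*a_i,\qquad
L_w=\lambda\sum_{i,i'}(U_w)^*_{ii'}\,a_ib_{i'},\qquad
L_w=\lambda\sum_ia_ib_{w,i},
\label{eq:L}
\end{equation}
where $b_{w,i}$ are the idlers of copy $w$.

\begin{lemma}\label{lem:normal}
For coherent-state codes and for interferometer codes on TMSV,
\begin{equation}
\rho_w=Z_w\,\tau^{1/2}e^{L_w^\dagger}e^{L_w}\tau^{1/2}
\label{eq:normal}
\end{equation}
as matrices in the Fock basis. In the first case $\tau=x^Q$ and $Z_w=G^{-n}e^{-\eta\|\alpha_w\|^2/G}$. In the second, $\tau=x^Q(y\zeta)^{Q'}$ and $Z_w=[(1-\zeta)/G]^n$.
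\end{lemma}

\begin{proof}
Interferometers commute with the channel, so it suffices to treat one mode or one pair, with $U_w=1$. Let $z=x$ in the first case and $z=xy\zeta$ in the second. The right side of Eq.~\eqref{eq:normal} equals $Z_we^{\sqrt zL_w^\dagger}\,\tau\,e^{\sqrt zL_w}$. Diagonal coherent-state matrix elements determine all Fock matrix elements, and $\langle\gamma|x^{a^\dagger a}|\gamma\rangle=e^{-(1-x)|\gamma|^2}$.

In the first case the right side therefore has diagonal element $G^{-1}e^{-|\gamma-\sqrt\eta\alpha|^2/G}$, which is that of the received displaced thermal state. In the second case its diagonal element at $|\gamma,\gamma'\rangle$ is
\[
\frac{1-\zeta}{G}\exp\Big[\frac{2\sqrt{\eta\zeta}\,{\rm Re}(\gamma\gamma')-|\gamma|^2}{G}-(1-y\zeta)|\gamma'|^2\Big]
=(1-\zeta)e^{-(1-\zeta)|\gamma'|^2}\cdot\frac1Ge^{-|\gamma-\sqrt{\eta\zeta}\,\gamma'^*|^2/G}.
\]
This agrees with $\rho_w$, because projecting the idler on $|\gamma'\rangle$ leaves the signal in $|\sqrt\zeta\,\gamma'^*\rangle$ with weight $(1-\zeta)e^{-(1-\zeta)|\gamma'|^2}$.
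\end{proof}

Call a joint eigenspace of $Q$ and $Q'$ a \emph{sector}; without idlers, omit $Q'$. Sectors are finite dimensional, and $\tau$ is a scalar on each. The operator $L_w$ lowers both $Q$ and $Q'$ by one. Averaging Eq.~\eqref{eq:normal} over the phase thus gives
\begin{equation}
\bar\rho_w=Z_w\,\tau B_w,\qquad B_w=\sum_{j\ge0}\frac{L_w^{\dagger j}L_w^j}{(j!)^2}.
\label{eq:B}
\end{equation}
The $j$th term is the rate of a process that absorbs $j$ photons, or $j$ photon pairs, matched to code word $w$. The factor $\tau$ cancels from the SRM. With $q_w=p_wZ_w/\sum_{w'}p_{w'}Z_{w'}$, the SRM of the states $\bar\rho_w$ is
\begin{equation}
\Lambda_w=S^{-1/2}q_wB_wS^{-1/2},\qquad S=\sum_wq_wB_w\ge1 .
\label{eq:srm}
\end{equation}

For an interferometer code on $\Phi_k$, we restrict Eq.~\eqref{eq:normal} to $Q'=k$ and normalize:
\begin{equation}
\rho_w=\bar\rho_w=G^{-n}d_k^{-1}y^kx^QB_w\qquad\text{on }Q'=k .
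\label{eq:fixedk}
\end{equation}
In a position-based code the unused idler blocks are maximally mixed. Hence $\rho_w\propto x^QB_w$ on the subspace with $k$ photons in every block, and all the $B_w$ preserve this subspace. In both cases Eq.~\eqref{eq:srm}, with $q_w=p_w$, is again the SRM.

\emph{The pilot.} To make use of a known carrier phase in the two cases of Lemma~\ref{lem:normal}, Bob adds one local mode $a_0$. It holds a laser pulse of amplitude $\mu\sqrt z/(1-z)$, with $\mu>0$, together with $z/(1-z)$ thermal photons. By Lemma~\ref{lem:normal} its state is proportional to $z^{a_0^\dagger a_0/2}e^{\mu a_0^\dagger}e^{\mu a_0}z^{a_0^\dagger a_0/2}$. Equations~\eqref{eq:normal}--\eqref{eq:srm} then hold for the joint state, up to a common constant, if we add $\mu a_0$ to $L_w$ and add $a_0^\dagger a_0$ to both $Q$ and $Q'$.

\section{Joint detection receiver design}\label{sec:design}

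\subsection{Structure of the receiver}

Bob stores the received light and the idlers, and places one probe photon in a mode $c$. The receiver has $K$ arms, initially empty. Arm $w$ is a ladder with rungs $j=0,\dots,h$, and each rung has two modes $c_{w,j}$ and $f_{w,j}$ of equal frequency. Successive rungs differ in energy by the amount that $L_w$ removes from the light. In the interaction picture, the Hamiltonian is
\begin{equation}
H(\theta)=\sum_w\Big[f_{w,0}^\dagger\big(\cos\theta\,c_{w,0}-\sqrt{q_w}\sin\theta\,c\big)
+\sum_{j=1}^hf_{w,j}^\dagger\big(j\,c_{w,j}-L_w\,c_{w,j-1}\big)\Big]+{\rm H.c.}
\label{eq:H}
\end{equation}
Thus each arm is a chain,
\[
c\;\overset{\sqrt{q_w}\sin\theta}{\longleftrightarrow}\;f_{w,0}\;\overset{\cos\theta}{\longleftrightarrow}\;c_{w,0}\;
\overset{L_w}{\Longleftrightarrow}\;f_{w,1}\;\overset{1}{\longleftrightarrow}\;c_{w,1}\;
\overset{L_w}{\Longleftrightarrow}\;f_{w,2}\;\overset{2}{\longleftrightarrow}\;c_{w,2}\;\cdots
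\]
Single arrows are linear couplers. Double arrows are SFG between the probe and the stored light. Every term conserves energy, so no pump is needed.

Bob sweeps $\theta=t/T$ from $0$ to $\pi/2-\xi$, for a small $\xi>0$. He then empties each arm onto an on-off detector, and announces the arm that clicks. The absence of a click counts as an error. The detectors need not resolve the rungs.

For coherent-state codes the nonlinear terms in Eq.~\eqref{eq:H} are three-wave mixing. With idlers they involve four modes, but they can be split into two three-wave steps. Write $L_w=\sum_ia_i\tilde b_{w,i}+\mu a_0$, where $\tilde b_{w,i}$ is linear in the idlers and $\mu=0$ if there is no pilot. Add modes $c_{w,j,i}$ and $f_{w,j,i}$ to arm $w$, choose a small $\nu>0$, and replace the $j$th term by
\begin{equation}
\sum_if_{w,j,i}^\dagger\big(c_{w,j,i}-\nu\,a_ic_{w,j-1}\big)
+f_{w,j}^\dagger\Big(j\,c_{w,j}-\nu^{-1}\sum_i\tilde b_{w,i}c_{w,j,i}-\mu\,a_0c_{w,j-1}\Big).
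\label{eq:split}
\end{equation}

The sweep is a dark-state passage of the kind familiar from atomic chains with degenerate levels~\cite{Vitanov}. The view of the SRM as a polar decomposition has been used in quantum algorithms~\cite{Lloyd}. The new point is that, by Eq.~\eqref{eq:B}, the dark state of an SFG ladder is exactly a square root of the noisy code word.

\subsection{Performance evaluation}

\begin{proposition}\label{prop:sweep}
Let the input be supported on $Q,Q'\le h$, and let $\ell$ bound the norm of every $L_w$ on this subspace. The outcome distribution of the receiver~\eqref{eq:H} is within total variation distance
\begin{equation}
\xi+\frac{15\,e^{3\ell}}{T\sin^3\xi}
\label{eq:bound}
\end{equation}
of that of the measurement~\eqref{eq:srm}.
\end{proposition}

\begin{proof}
The Hamiltonian conserves the number of probe photons, $Q+j$ and $Q'+j$, where $j$ is the rung of the probe and $j=0$ for mode $c$. We may therefore work in the finite-dimensional space with one probe photon and $Q+j,\,Q'+j\le h$. There $H=J+J^\dagger$, where $J$ takes states with the probe in a $c$ mode to states with the probe in an $f$ mode. Let $\psi$ and $\varphi_{w,j}$ be the vectors of the stored light that accompany a probe in $c$ and in $c_{w,j}$. The image under $J$ has components
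\begin{equation}
\chi_{w,0}=\cos\theta\,\varphi_{w,0}-\sqrt{q_w}\sin\theta\,\psi,\qquad
\chi_{w,j}=j\varphi_{w,j}-L_w\varphi_{w,j-1}.
\label{eq:J}
\end{equation}

\emph{The gap.} For $\psi=0$, Eq.~\eqref{eq:J} has the unique solution
\[
\varphi_{w,j}=\frac{L_w^j\chi_{w,0}}{j!\cos\theta}+\sum_{i=1}^j\frac{(i-1)!}{j!}L_w^{j-i}\chi_{w,i}.
\]
The $m$th subdiagonal of this map has norm at most $\ell^m/(m!\cos\theta)$. So $J$ has a right inverse of norm at most $e^\ell/\cos\theta$. It follows that $\ker H=\ker J$, and that every nonzero eigenvalue of $H$ has modulus at least $\Delta=e^{-\ell}\sin\xi$ throughout the sweep.

\emph{The dark states.} Setting $\chi=0$ in Eq.~\eqref{eq:J} shows that $\ker H$ consists of the vectors $\psi\otimes|c\rangle+\tan\theta\,M\psi$, where
\[
M\psi=\sum_{w,j}\sqrt{q_w}\,\frac{L_w^j\psi}{j!}\otimes|c_{w,j}\rangle .
\]
Let $\Pi_w$ project the probe onto arm $w$. Since $L_w^{h+1}\psi=0$, we have $M^\dagger\Pi_wM=q_wB_w$ and $M^\dagger M=S$. With $r=\tan\theta$, an isometry onto $\ker H$ is therefore
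\[
V(\theta)=(1\oplus rM)(1+r^2S)^{-1/2}.
\]
It satisfies
\[
V^\dagger\frac{dV}{dr}=(1+r^2S)^{-1/2}\Big[rS(1+r^2S)^{-1/2}-(1+r^2S)\,rS(1+r^2S)^{-3/2}\Big]=0 .
\]
So the sweep causes no further rotation within the dark space. The initial state is $V(0)\psi$, and Appendix~\ref{app:adiabatic} shows that the final state is within $15/(\Delta^3T)$ of $V(\pi/2-\xi)\psi$, for every unit vector $\psi$.

\emph{The end point.} If $S\psi=s\psi$, then $V(\theta)\psi=\cos\vartheta\;\psi\otimes|c\rangle+\sin\vartheta\,MS^{-1/2}\psi$, with $\tan\vartheta=\sqrt s\tan\theta$. Because $s\ge1$, we have $\vartheta\ge\theta$. Orthogonal eigenvectors give orthogonal planes, so $\|V(\pi/2-\xi)-MS^{-1/2}\|\le\xi$. Finally, $(MS^{-1/2})^\dagger\Pi_wMS^{-1/2}=\Lambda_w$, and the distance between two unit vectors bounds the total variation distance between their measurement statistics.
\end{proof}

For a given $\ell$, the bound~\eqref{eq:bound} does not depend on the number of code words.

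\begin{theorem}\label{thm:srm}
Let $0<\eta<1$ and $\nb\ge0$, with the carrier phase known or unknown. Fix a code from one of the three families, positive weights, and $\delta>0$. There is an NGM, made of linear couplers and three-wave mixers, whose transition probabilities are all within $\delta$ of those of the SRM of Bob's states. Its only auxiliary inputs are the probe photon and, if the phase is known, the pilot.
\end{theorem}

\begin{proof}
First let $\nb>0$, and suppose that the phase is unknown or that the source is $\Phi_k$. The SRM is then Eq.~\eqref{eq:srm}. By the conservation laws, the receiver's measurement operators are block diagonal in the sectors. Choose $h$ so that every code word has $Q,Q'\le h$ with probability close to one. Then choose $\xi$ and $T$ by Proposition~\ref{prop:sweep}.

The replacement~\eqref{eq:split} leaves this argument intact. The new modes count as rung $j$ in $Q+j$, and as rung $j-1$ in $Q'+j$. The equations for $J$ remain triangular, so the gap stays positive for each $\nu>0$. The dark states keep their amplitudes on the old rungs and gain amplitudes $O(\nu)$ on the new ones. Since $S\ge1$, the isometry $MS^{-1/2}$ changes by $O(\nu)$. We choose $\nu$ after $h$ and before $T$.

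If the phase is known, add the pilot. Block diagonality means that the receiver responds to the joint state exactly as it does to its phase average. It thus approximates the SRM of the phase-averaged joint states. Appendix~\ref{app:pilot} shows that the transition probabilities of that SRM tend to those of the SRM of the $\rho_w$ as $\mu\to\infty$. We fix $\mu$ before $h$.

If $\nb=0$, design the receiver for a small positive noise level. As this level tends to zero, the states converge in trace norm. By Appendix~\ref{app:pilot}, the transition probabilities of their SRMs converge too.
\end{proof}

\begin{corollary}
For every code in the three families, any positive priors and any $\delta>0$, an NGM errs with probability at most $2P_{\min}+\delta$. For distinct coherent states with $\nb=0$ and a known phase, an NGM errs with probability at most $P_{\min}+\delta$.
\end{corollary}

\begin{proof}
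Combine Theorem~\ref{thm:srm} with the two facts of Section~\ref{sec:review}. Distinct coherent states are linearly independent.
\end{proof}

Every rate and error exponent that these codes attain with an optimal measurement is therefore attained with an NGM. This includes the Holevo capacity $C$ at every noise level.

\subsection{Binary linear codes}

Take a phase-modulated binary linear code with equal priors. Its messages are $w\in\mathbb F_2^m$, and $\mathbf g_i$ is the $i$th column of its generator matrix. Then $L_w=\sum_i(-1)^{w\cdot\mathbf g_i}L^{(i)}$, where $L^{(i)}$ acts on symbol $i$ alone. The pilot counts as a symbol with $\mathbf g_0=0$. Define $\tilde c_{s,j}=K^{-1/2}\sum_w(-1)^{s\cdot w}c_{w,j}$, and $\tilde f_{s,j}$ likewise. The nonlinear part of Eq.~\eqref{eq:H} becomes
\begin{equation}
-\sum_{j,s,i}\tilde f^\dagger_{s+\mathbf g_i,\,j}\;\tilde c_{s,j-1}\,L^{(i)}+{\rm H.c.},
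\end{equation}
and $c$ couples only to $\tilde f_{0,0}$. So the probe enters port $0$, and moves from port $s$ to port $s+\mathbf g_i$ whenever it absorbs from symbol $i$. An ordinary Green Machine, acting alike on all rungs, then converts the ports $s$ into the arms $w$.

For the Hadamard code with $h=1$, this is one SFG per symbol followed by a Green Machine, which is the layout of Ref.~\cite{Cox}. The higher rungs are what turn that layout into the SRM.

\section{Transceivers that attain the finite-length and error-exponent limits}\label{sec:limits}

Theorem~\ref{thm:srm} compares receivers for a given code. We now compare whole transceivers. In this section $\nb>0$, the carrier phase is unknown, and messages are equiprobable. A \emph{general code} may use any shared state, any encoding channels and any measurement. It has \emph{photon cap} $k$ if its transmitted states are supported on at most $k$ photons in total.

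\subsection{Symmetry of the received state}

Let $\rho$ be the state~\eqref{eq:fixedk} with $U_w=1$, and let $\pi_l$ be the maximally mixed state on $\mathcal H_l$. Call an operator on the received modes and the idler space $\mathcal H_k$ \emph{invariant} if it commutes with $U\otimes U^*$ for every interferometer $U$. The state $\rho$ is invariant. Interferometers act irreducibly on each $\mathcal H_l$. So, for an invariant $X$ on $\mathcal H_l\otimes\mathcal H_k$, Schur's lemma gives
\begin{equation}
\Tr_{\rm R}X=(\Tr X)\,\pi_k,\qquad \int(U\otimes1)X(U\otimes1)^\dagger\,dU=(\Tr X)\,\pi_l\otimes\pi_k .
\label{eq:schur}
\end{equation}
The next lemma adapts the converse method of Matthews and Wehner~\cite{MW}.

\begin{lemma}\label{lem:conv}
Take a general code on $n-1$ modes with $K$ messages, photon cap $k$ and error probability $\varepsilon$. There is a positive linear functional $\mathsf s$, on operators of $n$ received modes and $\mathcal H_k$, such that $\mathsf s(\rho)=1-\varepsilon$, $\mathsf s(X)\le\Tr X$ for invariant $X\ge0$, and $\mathsf s(\omega\otimes\pi_k)\le1/K$ for every state $\omega$.
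\end{lemma}

\begin{proof}
The random phase commutes with the channel. Hence Alice can measure her total photon number $m$ before sending without changing Bob's state. Let her also send $k-m$ photons in an extra mode, which Bob discards. The new code has the same error probability, and its inputs lie in $\mathcal H_k$.

Each $X\ge0$ equals $(\mathcal M\otimes{\rm id})(\Phi_k)$ for a unique completely positive map $\mathcal M$ on $\mathcal H_k$. Let $\mathsf s(X)$ be the success probability of the new code, computed with $\mathcal M$ in place of the channel. If $X$ is invariant, Eq.~\eqref{eq:schur} shows that $\mathcal M$ is $\Tr X$ times a channel. If $X=\omega\otimes\pi_k$, then $\mathcal M$ discards its input, and Bob's state does not depend on the message.
\end{proof}

\subsection{Performance at every block length}

\begin{theorem}\label{thm:finite}
Let $\nb>0$ and let the carrier phase be unknown. Suppose that a general code with photon cap $k$ sends $K$ messages with error probability $\varepsilon$. Then for every $K'\le K$ there is an interferometer code on $\Phi_k$, with one more mode and $K'$ messages, that an NGM decodes with error probability at most $\varepsilon+K'/K$.
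\end{theorem}

\begin{proof}
Put $t=K'-1$, and let $\sigma=\int(U\otimes1)\rho(U\otimes1)^\dagger dU$. By Eq.~\eqref{eq:schur}, $\sigma$ has the form $\omega\otimes\pi_k$ and is a scalar on each sector. It therefore commutes with $\rho$. Apply Lemma~\ref{lem:conv} to $\rho\le t\sigma+(\rho-t\sigma)_+$. This gives $1-\varepsilon\le t/K+\Tr(\rho-t\sigma)_+$, that is,
\begin{equation}
\Tr\min(\rho,t\sigma)\le\varepsilon+t/K .
\label{eq:meta}
\end{equation}

Now draw $K'$ independent Haar-random interferometers. The SRM decodes code word $1$ correctly with probability $\Tr[\rho_1\Sigma^{-1/2}\rho_1\Sigma^{-1/2}]$, where here $\Sigma=\sum_w\rho_w$. This expression is convex in $\Sigma$~\cite{Lieb}. Following Beigi and Gohari~\cite{BG}, we average over the other code words, sector by sector, and obtain the lower bound $\Tr[\rho^2(\rho+t\sigma)^{-1}]$. The mean error probability is thus at most
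\[
\Tr[t\rho\sigma(\rho+t\sigma)^{-1}]\le\Tr\min(\rho,t\sigma).
\]
Some code does at least as well as the mean. Equation~\eqref{eq:meta} and Theorem~\ref{thm:srm}, with $\delta=1/K$, finish the proof.
\end{proof}

For example, giving up ten bits per code word brings the error probability within $10^{-3}$ of that of the best general code. The number ten does not depend on the block length, the loss, the noise or the brightness.

\subsection{The reliability function}

Let $n\ge2$ and $Y=\sum_ia_ib_i$, so that $[Y,Y^\dagger]=Q+Q'+n$. We recall the usual ladder decomposition for this algebra~\cite{Howe}. The operator $Y^\dagger$ is injective, and its range is the orthogonal complement of $\ker Y$. By induction, $\mathcal H_l\otimes\mathcal H_k$ is the direct sum of the spaces
\[
Y^{\dagger j}\big(\ker Y\cap(\mathcal H_{l-j}\otimes\mathcal H_{k-j})\big),\qquad 0\le j\le\min(l,k).
\]
On the $j$th space, the commutator gives
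\[
Y^{\dagger s}Y^s=(s!)^2\binom js\binom{l+k+n-1-j}{s}.
\]
For $s=1$ these eigenvalues are distinct, so the spaces are orthogonal. Their projectors $\Pi_{l,j}$ are invariant and have rank $m_{l,j}=d_{l-j}d_{k-j}-d_{l-j-1}d_{k-j-1}$, with $d_{-1}=0$. Physically, $j$ is the largest number of photon pairs that SFG can remove.

By Eq.~\eqref{eq:fixedk}, $\rho=\sum_{l,j}P(l,j)\,\Pi_{l,j}/m_{l,j}$, where
\begin{equation}
P(l,j)=\frac{m_{l,j}}{d_k}\,\frac{x^ly^k}{G^n}\sum_{s=0}^j\lambda^{2s}\binom js\binom{l+k+n-1-j}{s}.
\label{eq:P}
\end{equation}
Write $\mathbb E$ for the average over $P$, and define
\[
F=F(l,j)=\frac{\sum_{j'\ge j}m_{l,j'}}{d_ld_k}=\frac{d_{l-j}d_{k-j}}{d_ld_k},\qquad \kappa=1+\frac k{n-1}.
\]

\begin{proposition}\label{prop:bounds}
Every general code on $n-1$ modes, with $K$ messages and photon cap $k$, has error probability at least $\mathbb E\big[(1-\kappa/(KF))_+\big]$. Some interferometer code on $\Phi_k$, with $n$ modes and $K$ messages, has SRM error probability at most $2\,\mathbb E[\min(1,4KF)]$. So does the position-based code.
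\end{proposition}

\begin{proof}
Since $d_{q-1}/d_q=q/(q+n-1)$, we have $m_{l,j}\ge d_{l-j}d_{k-j}/\kappa$. Hence $\Pi_{l,j}/m_{l,j}\le(\kappa/F)\,\pi_l\otimes\pi_k$. Lemma~\ref{lem:conv} gives $\mathsf s(\Pi_{l,j}/m_{l,j})\le\min(1,\kappa/(KF))$, and averaging proves the lower bound.

For the upper bound, it suffices to find some measurement with error at most $\mathbb E[\min(1,4KF)]$, since the SRM errs at most twice as often. Take Haar-random $U_w$, and measure $l$. For $j'=\min(l,k),\dots,0$ in turn, test the projectors $U_w\Pi_{l,j'}U_w^\dagger$ for all $w$, and stop at the first positive result.

Gao's union bound~\cite{Gao} states that a sequence of projective tests deviates from prescribed answers with probability at most four times the sum of the individual deviation probabilities in the initial state. Condition on the component $(l,j)$ of the received state. The tests of the true code word contribute zero to this sum. By Eq.~\eqref{eq:schur}, the tests of any other code word with $j'\ge j$ contribute $F(l,j)$ on average. The same holds for the position-based code, where the received modes and a wrong idler block are in the state $\pi_l\otimes\pi_k$.
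\end{proof}

For $0\le v\le\min(u,\ns)$, define
\begin{align}
I(u,v)&=g(u)+g(\ns)-g(u-v)-g(\ns-v),\\
\Omega(u,v)&=\ln G-u\ln x-\ns\ln y+g(\ns)-g(u-v)-g(\ns-v)\nonumber\\
&\quad-\max_{0\le s\le v}\big[2s\ln\lambda+\beta(v,s)+\beta(1+u+\ns-v,s)\big],
\end{align}
where $\beta(m,s)=m\ln m-s\ln s-(m-s)\ln(m-s)$.

\begin{theorem}\label{thm:rel}
Let $0<\eta<1$ and $\ns,\nb>0$, and let the carrier phase be unknown. Let $\varepsilon_n(R)$ be the infimum of the error probability over general codes with $n$ modes, $\lceil e^{nR}\rceil$ messages and photon cap $k=\lfloor n\ns\rfloor$. There is an $R_{\rm c}\in(0,C_{\rm E})$ such that, for $R_{\rm c}<R<C_{\rm E}$,
\begin{equation}
\lim_{n\to\infty}-\frac1n\ln\varepsilon_n(R)=\min\{\Omega(u,v):I(u,v)\le R\}>0 .
\label{eq:rel}
\end{equation}
Interferometer codes on $\Phi_k$ and position-based codes both attain this exponent with an NGM.
\end{theorem}

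The proof is in Appendix~\ref{app:exponent}. It also gives a physical reading of Eq.~\eqref{eq:cap}. The numbers $A_+$ and $A_-$ are the received and idler photons per mode that remain once SFG has removed every pair it can.

\section{Conclusion}

The SRM for noisy optical code words can be realized by cascaded SFG, one adiabatic sweep and one photon detection. This supplies the two measurements sought in Ref.~\cite{Cox}, with position-based encoding carried out on blocks of fixed photon number. With thermal noise, an unknown phase and a photon cap, a passive transmitter and this receiver come within a fixed number of bits of every entanglement-assisted code, at the cost of one mode and a small added error. Near capacity they have the optimal error exponent.

Three problems remain. (1) The receiver needs $K$ arms, and the time given by Eq.~\eqref{eq:bound} is exponential in the photon number. That bound also diverges as the pilot becomes strong or the noise vanishes. Faster sweeps and tolerance to internal loss would be needed for an experiment beyond short codes. (2) Theorems~\ref{thm:finite} and~\ref{thm:rel} use the unknown phase to remove coherence between photon numbers. We do not know whether they have analogs when the phase is known. (3) We have not determined the reliability function at low rates.

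\appendix

\section{Adiabatic estimate}\label{app:adiabatic}

We follow Kato's argument~\cite{Kato}. Primes denote derivatives in $\theta$. Since $\sum_wq_w=1$, we have $\|H'\|,\|H''\|\le1$ on the one-probe space. Let $H^+$ be the pseudoinverse of $H$, and let $P_0=VV^\dagger$. The rank of $H$ is constant, so
\[
(H^+)'=-H^+H'H^++(H^+)^2H'P_0+P_0H'(H^+)^2 ,
\]
which has norm at most $3\Delta^{-2}$. From $HV=0$ and $V^\dagger V'=0$ we get $V'=-H^+H'V$.

Put $X=H^+V'=-(H^+)^2H'V$. Then $HX=V'$. As $\Delta\le1$, we also have $\|X\|\le\Delta^{-2}$ and $\|X'\|\le8\Delta^{-3}$. The Schr\"odinger equation reads $i\Psi'=TH\Psi$, and $\tilde V=V+iX/T$ satisfies
\[
i\tilde V'-TH\tilde V=-X'/T .
\]
Integrating against the unitary evolution bounds the distance between the evolved $V(0)$ and $V(\theta)$ by
\[
\frac1T\Big(2\Delta^{-2}+\frac\pi2\cdot8\Delta^{-3}\Big)\le\frac{15}{\Delta^3T}.
\]

\section{Continuity of the SRM and the strong-pilot limit}\label{app:pilot}

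With $R$ as in Section~\ref{sec:review}, put $\Gamma=RR^\dagger$. If $R=W|R|$ is the polar decomposition, then $\Gamma^{1/2}=WR^\dagger$. Hence $p_w\Tr(\Lambda_{w'}\rho_w)$ is the squared Hilbert--Schmidt norm of the $(w',w)$ block of $\Gamma^{1/2}$.

Suppose that each state changes by at most $\delta$ in trace norm. We use the inequality $\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1$ for positive operators~\cite{PS}. It shows that $R$ changes by at most $\sqrt\delta$ in Hilbert--Schmidt norm. Then $\Gamma$ changes by at most $2\sqrt\delta$ in trace norm, and $\Gamma^{1/2}$ by at most $(4\delta)^{1/4}$ in Hilbert--Schmidt norm. So, for fixed weights, the SRM transition probabilities are uniformly continuous in the states. They are also unchanged by a common isometry, or by appending a common state.

Let $\omega_\mu$ be the pilot's state. Let $E|m\rangle=|m+1\rangle$ act on the pilot, and let $P_l$ project onto $l$ received photons. For a coherent state with Poisson weights $\mathsf p_m$,
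\[
\langle\gamma|E^l|\gamma\rangle=e^{-il\arg\gamma}\sum_m\sqrt{\mathsf p_m\mathsf p_{m+l}},
\]
and the sum tends to one as $|\gamma|\to\infty$. The pilot is a Gaussian mixture of coherent states, with fixed width and a positive mean proportional to $\mu$. By dominated convergence, $\Tr(E^l\omega_\mu)\to1$ for each $l$.

The isometry $\mathcal W=\sum_lP_l\otimes E^l$ therefore satisfies $\Tr[\mathcal W(\rho_w\otimes\omega_\mu)]\to1$, and
\[
\|\mathcal W(\rho_w\otimes\omega_\mu)\mathcal W^\dagger-\rho_w\otimes\omega_\mu\|_1
\le2\sqrt{2-2\,{\rm Re}\Tr[\mathcal W(\rho_w\otimes\omega_\mu)]}\to0 .
\]
Now $\mathcal W$ carries the total number $Q$, which includes the pilot, to the pilot's own photon number. It thus carries the phase average to dephasing of the pilot alone. Up to this isometry, the phase-averaged joint states are within $o(1)$ of $\rho_w\otimes\bar\omega_\mu$, where $\bar\omega_\mu$ is the dephased pilot. The transition probabilities of their SRM therefore converge to those for the $\rho_w$.

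\section{Proof of Theorem~\ref{thm:rel}}\label{app:exponent}

\emph{Exponential estimates.} The constant $\kappa$ stays bounded as $n\to\infty$. Stirling's formula, applied to Eq.~\eqref{eq:P}, gives
\begin{equation}
P(l,j)=e^{-n\Omega(l/n,\,j/n)+o(n)},\qquad F(l,j)=e^{-nI(l/n,\,j/n)+o(n)},
\label{eq:ld}
\end{equation}
uniformly for bounded $l/n$. The same holds with $n+1$ modes. For $l\ge k$,
\[
P(l,j)\le x^l\,d_l\,(1+\lambda^2)^k\binom{l+k+n}{k}=x^le^{O(n\ln(2+l/n))}.
\]
So $P(l,j)\le x^{l/2}$ once $l/n$ exceeds a constant. Large $l$ can thus be neglected in exponents and in moments. The functions $I$ and $\Omega$ are continuous, and $\Omega\to\infty$ as $u\to\infty$. Since $P$ is a probability distribution, $\min\Omega=0$.

\emph{The typical point.} The function $\beta$ is jointly concave, so the maximum in the definition of $\Omega$ is concave in $(u,v)$. The terms $-g(u-v)-g(\ns-v)$ are strictly convex. Hence $\Omega$ is strictly convex and has a unique zero $(u_*,v_*)$, at which $(l/n,j/n)$ concentrates.

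The input $\Phi_k$ has $Y^\dagger Y=k(k+n-1)$. The channel's mode transformation then gives
\[
\mathbb E[l]=\eta k+nN,\qquad
\mathbb E[j(l+k+n-1-j)]=\Tr(\rho\,Y^\dagger Y)=\eta k(k+n-1)+Nk .
\]
Therefore $u_*=\ns'$ and $v_*(1+\ns'+\ns-v_*)=\eta\ns(\ns+1)$. The left side of the second equation increases with $v_*$ on $[0,\min(\ns,\ns')]$. It vanishes at the lower end and exceeds the right side at the upper end. So $(u_*,v_*)$ is an interior point, and $v_*=(1+\ns'+\ns-D)/2$. This gives $u_*-v_*=A_+$, $\ns-v_*=A_-$ and $I(u_*,v_*)=C_{\rm E}$.

\emph{The converse.} Let $E(R)$ be the minimum in Eq.~\eqref{eq:rel}. It is positive for $0<R<C_{\rm E}$, because the constraint excludes $(u_*,v_*)$. Proposition~\ref{prop:bounds}, applied with $n+1$ modes, gives $\varepsilon_n(R)\ge\frac12\Pr[F\ge2\kappa/K]$. By Eq.~\eqref{eq:ld},
\[
\limsup_n-\frac1n\ln\varepsilon_n(R)\le\inf\{\Omega:I<R\}.
\]
This infimum equals $E(R)$, because $I$ increases strictly with $v$ and vanishes at $v=0$.

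\emph{Achievability.} By Proposition~\ref{prop:bounds} and Eq.~\eqref{eq:ld}, the SRM attains an exponent of at least
\[
\min_{u,v}\big[\Omega+(I-R)_+\big].
\]
By Theorem~\ref{thm:srm}, so does an NGM. It remains to identify this minimum with $E(R)$ near capacity.

Near $(u_*,v_*)$, the maximizing $s$ in the definition of $\Omega$ is interior and nondegenerate. So $\Omega$ is smooth there, and its gradient vanishes at $(u_*,v_*)$. On the other hand, $\partial_vI=g'(u-v)+g'(\ns-v)>0$. Hence $\partial_v(\Omega+I)>0$ on an open neighborhood $\mathcal U$ of $(u_*,v_*)$.

Comparison with $(u_*,v_*)$ shows that any minimizer of $\Omega+(I-R)_+$ has $\Omega\le C_{\rm E}-R$. It therefore lies in $\mathcal U$ once $R$ exceeds some $R_{\rm c}<C_{\rm E}$. If it had $I>R$, a small decrease of $v$ would lower the objective. So it has $I\le R$, and the minimum equals $E(R)$. \hfill$\square$

\end{document}
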